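\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\p}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite horizon stochastic $H_2/H_\infty$ control for mean-field jump systems with random initial states:\\ a short proof of the Riccati criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Ji and Zhang characterized the linear feedback solutions of the finite horizon $H_2/H_\infty$ problem for mean-field systems with Poisson jumps by four coupled Riccati equations. A short, self-contained proof of this criterion is given, with its misprints and its strict sign assertion corrected. The proof starts from the linear equation for the cost of the given feedback, and comparison with a single other feedback shows that this equation is already the Riccati equation. No bounded real lemma, Riccati existence theorem, maximum principle or spike variation is used, and one argument serves all four equations. Necessity is proved when the equilibrium holds for random initial states, or else from every initial time. A scalar example shows that it is false if only deterministic states at time zero are considered.
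\end{abstract}

\section{Introduction}

The subject of this paper is the $H_2/H_\infty$ problem on a finite interval $[0,T]$ for the mean-field jump system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
dx={}&(\p Ax+\p B_1v+\p B_2u)\,dt+(\p Cx+\p D_1v+\p D_2u)\,dW\\
&+\int_G\big(\p Ex(t-)+\p F_1v+\p F_2u\big)\,\tilde N_p(d\theta,dt),\qquad x(0)=x_0,\\
z={}&\begin{pmatrix}Mx\\ Nu\end{pmatrix},\qquad N'N=I,
\end{aligned}\right.
\end{equation}
with control $u$, disturbance $v$ and output $z$. Each bold coefficient contains a mean-field term: $\p Ax=Ax+\bar A\,\EE x$, $\p B_1v=B_1v+\bar B_1\EE v$, and so on.

The Nash game formulation of mixed $H_2/H_\infty$ control is due to Limebeer, Anderson and Hendel \cite{LAH}. It was carried over to It\^o systems in \cite{CZ}, and to mean-field diffusions in \cite{WMSS}, \cite{FMTM}, among others. For system \eqref{sys}, Han, Ji and Zhang \cite[Theorem 1]{HJZ} state that a linear feedback solution exists if and only if four coupled Riccati equations are solvable. The hard direction is necessity. They obtain two of the equations from a bounded real lemma, proved by a monotone iteration together with a lower bound on the cost and two spike variations. The other two come from a linear-quadratic existence theorem in \cite{WMS}. An iteration of the same kind is used in \cite{WMSS} and in the recent infinite-dimensional work \cite{SZMT}.

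We prove the criterion without solving any nonlinear equation. The equilibrium is given by hypothesis, and its cost satisfies a \emph{linear} differential equation, which is solvable on all of $[0,T]$. Two facts remain to be checked. The stationarity residual $\p L$ vanishes, because otherwise the gain $\p K-\varepsilon\p L$ would do better than the equilibrium gain $\p K$. The effective input weight is uniformly positive, because feedback is an isomorphism of the space of inputs. Each takes a few lines.

The closest earlier approach is the theory of closed-loop solvability, which also starts from a given optimal feedback. Sun and Yong \cite{SY} treat nonzero-sum games without mean-field terms or jumps by means of forward-backward equations. Li, Sun and Yong \cite{LSY} treat one player with mean-field terms and no jumps, using forward-backward equations and a matrix minimum principle, and obtain semidefinite input weights. Our ingredients are also known. The splitting into mean and fluctuation is used in \cite{Y}. Lemma~\ref{iso} appears in various forms in \cite{SLY}, \cite{HJZ}, \cite{SZMT}. Lemma~\ref{cost} is the standard completion of squares, found as Lemma~5 in \cite{HJZ}, where test inputs proportional to $W$ are used as well. The direction $-\p L$ is the natural policy gradient of \cite{FGKM}; see \cite{GRZ} for continuous time. Our contribution is to show that these elementary facts, all proved below, suffice for the whole theorem, and to identify the condition on the initial state that the theorem needs.

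Section II fixes the notation and the problem, and Section III computes the cost of a feedback. Section IV states and proves the theorem and lists the corrections to \cite{HJZ}. Section V, which is not part of that proof, discusses deterministic initial states. Section VI concludes. The lemmas are proved in the Appendixes.

\section{Preliminaries}

\subsection{Notations}

\begin{enumerate}
\item $W$ is a scalar Brownian motion and $\tilde N_p$ is a compensated Poisson measure with intensity $\nu(d\theta)dt$ on $G\times[0,T]$. They are independent of each other and of a $\sigma$-field $\FF_0$, and $\{\FF_t\}$ is the augmented filtration generated by all three. We call $\FF_\tau$ \emph{nontrivial} if some $\FF_\tau$-measurable $\eta$ has $\EE\eta=0$ and $\EE\eta^2=1$. This always holds for $\tau>0$.

\item A prime denotes transposition, and $\ip\xi\zeta=\EE[\xi'\zeta]$ for random vectors. $L^2_{\FF_\tau}$ is the space of square integrable $\FF_\tau$-measurable vectors in $\mathbb R^n$. $\UU[\tau,T]$ is the space of predictable processes, of the dimension required by the context, with $\|w\|^2=\EE\int_\tau^T|w|^2dt<\infty$.

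\item A \emph{pair} $\p X=[X,\hat X]$ of matrices of equal size acts on random vectors by
\[
\p X\xi=X(\xi-\EE\xi)+\hat X\,\EE\xi .
\]
Thus $\p A=[A,A+\bar A]$ in \eqref{sys}, and an ordinary matrix $X$ is the pair $[X,X]$. Since $\xi-\EE\xi$ is orthogonal to constants, sums, products, adjoints, inverses and inequalities of pairs are taken componentwise. Pairs commute with conditional expectations. For a constant vector $e$ and $\eta$ as above,
\begin{equation}\label{test}
\p X(\eta e)=\eta Xe,\qquad \p Xe=\hat Xe ,
\end{equation}
so the vectors $\eta e$ and $e$ detect the two components. We write $|\p X|=\max(|X|,|\hat X|)$.

\item Solutions of ordinary differential equations are absolutely continuous, and identities in $t$ hold almost everywhere. $\p R\gg0$ means that $\p R(t)\ge\delta I$ a.e.\ for some $\delta>0$. For continuous $\p R$ this is positive definiteness at each $t\in[0,T]$.
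\end{enumerate}

\subsection{Problem Formulation}

The following assumption is in force throughout.
\begin{itemize}
\item[(H)] The coefficients are deterministic and measurable. The functions $|\p A|^2$, $|\p C|^2$ and $\int_G|\p E|^2d\nu$ are integrable on $[0,T]$, and $M$, $\p B_i$, $\p D_i$ and $\int_G|\p F_i|^2d\nu$ are bounded.
\end{itemize}
The bound on $\p F_i$ is needed for the jump term to be square integrable for all inputs, and is tacit in \cite{HJZ}. The other conditions follow from those stated there.

A \emph{gain} is a deterministic pair $\p K=[K,K+\tilde K]$ that is square integrable in $t$, for instance a bounded one. It defines the feedback
\[
\p Kx=K(t)x(t-)+\tilde K(t)\,\EE x(t-).
\]
Closing a loop with a gain preserves (H). For system \eqref{sys} started from $x(\tau)=\xi$, put
\[
J_1(u,v;\tau,\xi)=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2(u,v;\tau,\xi)=\|z\|^2 ,
\]
where $\gamma>0$ is fixed and the norms are taken over $[\tau,T]$.

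\begin{definition}[see \cite{CZ}, \cite{HJZ}]\label{def}
Feedbacks $u^*=\p K_2x$ and $v^*=\p K_1x$ form an \emph{equilibrium at time $\tau$} if, for all $\xi\in L^2_{\FF_\tau}$ and $u,v\in\UU[\tau,T]$,
\[
J_1(u^*,v^*;\tau,\xi)\le J_1(u^*,v;\tau,\xi),\qquad
J_2(u^*,v^*;\tau,\xi)\le J_2(u,v^*;\tau,\xi).
\]
They \emph{solve the $H_2/H_\infty$ problem} if they form an equilibrium at time $0$ and $\|\mathcal L_{u^*}\|<\gamma$, where $\mathcal L_{u^*}$ is the operator $v\mapsto z$ on $\UU[0,T]$ obtained with $u=u^*$ and $x_0=0$.
\end{definition}

Fix the gains. Let $\{i,j\}=\{1,2\}$, and write $\alpha$ for the input of player $i$, so that $\alpha=v$ if $i=1$ and $\alpha=u$ if $i=2$. When player $j$ uses $\p K_j$, player $i$ faces the system
\begin{equation}\label{one}
dx=(\p A_ix+\p B_i\alpha)\,dt+(\p C_ix+\p D_i\alpha)\,dW+\int_G(\p E_ix(t-)+\p F_i\alpha)\,\tilde N_p(d\theta,dt),
\end{equation}
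and the cost $J_i$ becomes
\[
V_i(\alpha;\tau,\xi)=\int_\tau^T\big\{\ip{\p H_ix}{x}+r_i\ip\alpha\alpha\big\}\,dt .
\]
Here
\begin{gather*}
\p A_i=\p A+\p B_j\p K_j,\qquad \p C_i=\p C+\p D_j\p K_j,\qquad \p E_i=\p E+\p F_j\p K_j,\\
\p H_1=-M'M-\p K_2'\p K_2,\qquad r_1=\gamma^2,\qquad \p H_2=M'M,\qquad r_2=1 .
\end{gather*}
Consider the condition
\begin{equation}\label{coer}
V_i(\alpha;0,0)\ge\delta\|\alpha\|^2\quad\text{for some $\delta>0$ and all $\alpha\in\UU[0,T]$.}
\end{equation}
For $i=1$ it is equivalent to $\|\mathcal L_{u^*}\|<\gamma$. For $i=2$ it always holds, with $\delta=1$. The two players can therefore be treated alike.

\subsection{Two Useful Lemmas}

\begin{lemma}\label{est}
For $\xi\in L^2_{\FF_\tau}$ and $\alpha\in\UU[\tau,T]$, equation \eqref{one} has a unique square integrable c\`adl\`ag solution with $x(\tau)=\xi$, and
\[
\EE\sup_{\tau\le t\le T}|x(t)|^2\le c\,(\EE|\xi|^2+\|\alpha\|^2),
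\]
with $c$ independent of $\tau,\xi,\alpha$. For any gain $\p K$, the same holds for the closed loop $\alpha=\p Kx+w$, with $w$ as the input.
\end{lemma}

\begin{lemma}\label{iso}
Let $\p K$ be a gain and let $x$ solve \eqref{one} with $x(0)=0$. Then $\alpha\mapsto w=\alpha-\p Kx$ is a bijection of $\UU[0,T]$, and $c^{-1}\|\alpha\|^2\le\|w\|^2\le c\|\alpha\|^2$ for some $c>0$.
\end{lemma}

\section{The Cost of a Mean-Field Feedback}

For a symmetric pair $\p P(t)=[P(t),Q(t)]$, define
\begin{equation}\label{SGR}
\begin{aligned}
\p S_i&=\dot{\p P}+\p P\p A_i+\p A_i'\p P+\p C_i'P\p C_i+\int_G\p E_i'P\p E_i\,d\nu+\p H_i,\\
\p G_i&=\p P\p B_i+\p C_i'P\p D_i+\int_G\p E_i'P\p F_i\,d\nu,\\
\p R_i&=r_iI+\p D_i'P\p D_i+\int_G\p F_i'P\p F_i\,d\nu .
\end{aligned}
\end{equation}
The noise terms contain the matrix $P$ and not the pair $\p P$, because the noise does not move the mean. By (H), if $\p P$ is continuous then $\p R_i$ is bounded and $\p G_i$ is square integrable.

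\begin{lemma}\label{cost}
For every gain $\p K$, the linear equation
\begin{equation}\label{lyap}
\p S_i+\p G_i\p K+\p K'\p G_i'+\p K'\p R_i\p K=0,\qquad \p P(T)=0,
\end{equation}
has a unique symmetric solution $\p P$ on $[0,T]$. Put $\p L=\p G_i'+\p R_i\p K$. Then, for all $\tau$, $\xi\in L^2_{\FF_\tau}$ and $\alpha\in\UU[\tau,T]$, with $w=\alpha-\p Kx$,
\begin{equation}\label{id}
V_i(\alpha;\tau,\xi)=\ip{\p P(\tau)\xi}{\xi}+\int_\tau^T\big\{2\ip{\p Lx}{w}+\ip{\p R_iw}{w}\big\}\,dt .
\end{equation}
In particular, the feedback $\p Kx$ has cost $\ip{\p P(\tau)\xi}{\xi}$.
\end{lemma}

\section{Stochastic $H_2/H_\infty$ Control}

\begin{theorem}\label{main}
Assume (H), let $\FF_0$ be nontrivial, and let $\p K_1,\p K_2$ be gains. The feedbacks $u^*=\p K_2x$ and $v^*=\p K_1x$ solve the $H_2/H_\infty$ problem if and only if there are symmetric pairs $\p P_i=[P_i,Q_i]$ on $[0,T]$, $i=1,2$, such that
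\begin{gather}
\p S_i-\p G_i\p R_i^{-1}\p G_i'=0,\qquad \p P_i(T)=0,\qquad \p R_i\gg0,\label{ric}\\
\p K_i=-\p R_i^{-1}\p G_i',\label{gain}
\end{gather}
where $\p S_i,\p G_i,\p R_i$ are evaluated at $\p P_i$. In that case
\begin{equation}\label{val}
J_i(u^*,v^*;0,x_0)=\EE\big[(x_0-\EE x_0)'P_i(0)(x_0-\EE x_0)\big]+(\EE x_0)'Q_i(0)\,\EE x_0 ,
\end{equation}
and $P_1,Q_1\le0\le P_2,Q_2$. These inequalities are strict on $[0,T)$ if $M'M>0$ a.e.

If $\FF_0$ is trivial, all of this remains true provided that a solution is required to be an equilibrium at every $\tau\in[0,T)$.
\end{theorem}

\begin{IEEEproof}
Fix $i$, and let $\p P_i$ and $\p L$ be given by Lemma~\ref{cost} with $\p K=\p K_i$. Under \eqref{gain}, the differential equations in \eqref{lyap} and \eqref{ric} coincide. Hence \eqref{ric}--\eqref{gain} have a solution, necessarily this $\p P_i$, if and only if
\begin{equation}\label{goal}
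\p L=0\quad\text{and}\quad\p R_i\gg0 .
\end{equation}

\emph{Sufficiency:} Assume \eqref{goal} for $i=1,2$. Since $\p L=0$, identity \eqref{id} reads
\begin{equation}\label{sq}
V_i(\alpha;\tau,\xi)=\ip{\p P_i(\tau)\xi}{\xi}+\int_\tau^T\ip{\p R_iw}{w}\,dt .
\end{equation}
The minimum is attained at $w=0$. This gives an equilibrium at every $\tau$, and also \eqref{val}. With $\tau=0$ and $\xi=0$, \eqref{sq} and Lemma~\ref{iso} give \eqref{coer}, so $\|\mathcal L_{u^*}\|<\gamma$.

\emph{Necessity:} We first show that $\p L=0$. Let $\tau$ be a time at which the feedbacks form an equilibrium and $\FF_\tau$ is nontrivial. Fix $\varepsilon>0$ with $\varepsilon\p R_i\le I$. Let player $i$ use the gain $\p K_i-\varepsilon\p L$, and let $x$ be the resulting state from $\xi\in L^2_{\FF_\tau}$. Then $w=-\varepsilon\p Lx$ in \eqref{id}. The cost cannot have decreased, so
\[
0\le\int_\tau^T\big\{-2\varepsilon\ip{\p Lx}{\p Lx}+\varepsilon^2\ip{\p R_i\p Lx}{\p Lx}\big\}\,dt\le-\varepsilon\|\p Lx\|^2 .
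\]
Thus $\p Lx=0$. Conditioning on $\FF_\tau$ removes the stochastic integrals in \eqref{one}. Therefore $\EE[x(t)\mid\FF_\tau]=\boldsymbol\Phi(t)\xi$, where $\boldsymbol\Phi$ is the pair of fundamental matrices given by
\[
\dot{\boldsymbol\Phi}=\big(\p A_i+\p B_i(\p K_i-\varepsilon\p L)\big)\boldsymbol\Phi,\qquad\boldsymbol\Phi(\tau)=I .
\]
Conditioning $\p Lx=0$ now gives $\p L\boldsymbol\Phi\xi=0$. Take $\xi=\eta e$ and $\xi=e$ as in \eqref{test}, with $e$ running through a basis of $\mathbb R^n$. Since $\boldsymbol\Phi$ is invertible, $\p L=0$ a.e.\ on $[\tau,T]$. If $\FF_0$ is nontrivial we take $\tau=0$, and otherwise every $\tau\in(0,T)$ is available. In both cases $\p L=0$ a.e.\ on $[0,T]$.

Next we show that $\p R_i\gg0$. Identity \eqref{sq} now holds. Together with \eqref{coer} and Lemma~\ref{iso}, it gives, for \emph{every} $w\in\UU[0,T]$,
\[
\int_0^T\ip{\p R_iw}{w}\,dt=V_i(\alpha;0,0)\ge\delta\|\alpha\|^2\ge\frac\delta c\,\|w\|^2 .
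\]
Take $w=f(t)W(t)/\sqrt t$ and $w=f(t)$, with $f$ deterministic and square integrable. By \eqref{test}, each component $R$ of $\p R_i$ satisfies $\int_0^Tf'(R-\frac\delta cI)f\,dt\ge0$ for all such $f$. Hence $\p R_i\ge\frac\delta cI$ a.e., and \eqref{goal} is proved.

\emph{Signs:} Equations \eqref{ric}--\eqref{gain} do not involve $\FF_0$, so here we may take it to be nontrivial. By \eqref{sq},
\[
\ip{\p P_1(\tau)\xi}{\xi}\le J_1(u^*,0;\tau,\xi)=-J_2(u^*,0;\tau,\xi),\qquad
\ip{\p P_2(\tau)\xi}{\xi}=J_2(u^*,v^*;\tau,\xi).
\]
We always have $J_2\ge\|Mx\|^2\ge0$. If $M'M>0$ a.e., $\tau<T$ and $\xi\ne0$, then $\|Mx\|>0$ by right continuity of $x$. The assertions follow from \eqref{test}.
\end{IEEEproof}

\begin{remark}
The two components of \eqref{ric}, for $i=1,2$, are the four equations (20)--(23) of \cite{HJZ}, and the components of \eqref{gain} are the four gain formulas there. In the notation of that paper,
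\[
\p S_i=[\mathcal S_i,\tilde{\mathcal S}_i],\quad
\p G_i=[\mathcal G_i,\tilde{\mathcal G}_i],\quad
\p R_1=[\Sigma_0(P_1),\Sigma_2(P_1)],\quad
\p R_2=[\tilde\Sigma_0(P_2),\tilde\Sigma_2(P_2)].
\]
Theorem~\ref{main} corrects the printed statement in three respects.
\begin{enumerate}
\item \emph{Misprints.} The control term of $\tilde{\mathcal S}_1$ must be $-(K_2+\tilde K_2)'(K_2+\tilde K_2)$, since $\EE u^*=(K_2+\tilde K_2)\EE x$. The matrices inverted in (22)--(23) must be $\tilde\Sigma_0$ and $\tilde\Sigma_2$. The left factors in the noise terms of $\tilde{\mathcal G}_i$ must be transposed.
\item \emph{Signs.} Strict inequalities are asserted in \cite{HJZ} without conditions. They fail at $t=T$. They fail at all times when $M=0$, for then $\p P_i=0$, $\p K_i=0$ is a solution.
\item \emph{Initial states.} The definition in \cite{HJZ} ranges over $x_0\in L^2_{\FF_0}$ and the value formula contains $x_0-\EE x_0$, but the filtration specified there has trivial $\FF_0$. We read the theorem as allowing random $x_0$. Section V shows that it is false with trivial $\FF_0$ and equilibrium at time $0$ only.
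\end{enumerate}
\end{remark}

\begin{remark}
The only deviation used in the necessity proof is the linear feedback $(\p K_i-\varepsilon\p L)x$. The theorem is therefore unchanged if the equilibrium inequalities are imposed only against linear feedbacks, as in \cite[Remark 1]{HJZ}.
\end{remark}

\section{An Example with Deterministic Initial States}

Let $\FF_0$ be trivial. Take all dimensions equal to one, $T=3$, $\gamma=M=N=1$, and
\[
dx=(u-\EE u+v-\EE v)\,dt,\qquad x_0\in\mathbb R .
\]
Then $\EE x\equiv x_0$. Put $y=x-\EE x$ and $\rho(t)=T-t$. We claim that $u^*=-\rho y$ and $v^*=0$ solve the problem of Definition~\ref{def}.

Under $u^*$ we have $\frac d{dt}\EE[\rho y^2]=\EE[-y^2-2\rho^2y^2+2\rho yv]$. The integral over $[0,T]$ vanishes, because $y(0)=\rho(T)=0$. Subtracting it from $J_1$ gives
\[
J_1(u^*,v;0,x_0)=-Tx_0^2+\|v-\rho y\|^2 .
\]
So $v=0$, which produces $y\equiv0$, is a minimizer, and Lemma~\ref{iso} gives $\|\mathcal L_{u^*}\|<1$. Also
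\[
J_2(u,0;0,x_0)=Tx_0^2+\|y\|^2+\|u\|^2\ge Tx_0^2=J_2(u^*,0;0,x_0),
\]
which proves the claim.

However, the first components of \eqref{ric}--\eqref{gain} are $K_i=-P_i$ and
\[
\dot P_1=1+(P_1+P_2)^2,\qquad \dot P_2=-1-P_1^2+(P_1+P_2)^2,\qquad P_1(T)=P_2(T)=0 .
\]
These equations are not affected by the misprints listed above. The function $q=(P_1+P_2)-3P_1$ satisfies $q(T)=0$ and
\[
-\dot q=3+P_1^2+(P_1+P_2)^2\ge3+q^2/10 .
\]
A solution can thus be continued backward for a time of at most $\int_0^\infty(3+q^2/10)^{-1}dq=\frac\pi2\sqrt{10/3}<3$. The coupled equations have no solution on $[0,T]$.

The cause is that the equilibrium state never fluctuates, so optimality does not determine the gains that act on $x-\EE x$. A related one-player phenomenon is described in \cite[Example 2.7]{LSY}. What survives for trivial $\FF_0$ is \eqref{ric} without \eqref{gain}, the given gains being treated as coefficients. We record this for completeness; it is not used in Theorem~\ref{main}.

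\begin{proposition}\label{brl}
Assume (H), let $\FF_0$ be arbitrary, and fix $i$ and the gain $\p K_j$. Then \eqref{coer} holds if and only if \eqref{ric} has a solution on $[0,T]$. This solution is unique, and it is nonpositive if $i=1$.
\end{proposition}

The case $i=1$, $\p K_2=0$ is the bounded real lemma \cite[Lemma 4]{HJZ}. The proof in the Appendixes is by backward continuation, in the spirit of \cite{HP} and \cite{CZ}.

\section{Conclusion}

When the equilibrium holds for random initial states, or from every initial time, the four Riccati equations of the mean-field $H_2/H_\infty$ problem are the linear cost equations of the equilibrium itself. One competing gain gives the feedback formulas, and the invertibility of feedback gives the positivity constraints. For deterministic states at time zero alone, the coupled equations are sufficient but not necessary.

\section*{Appendixes}

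\begin{IEEEproof}[Proof of Lemma \ref{est}]
For an adapted c\`adl\`ag $x$ with $\EE\sup|x|^2<\infty$, let $\Gamma x$ be the right side of the integral form of \eqref{one}. The Cauchy--Schwarz and Doob inequalities and the It\^o isometries give
\[
\EE\sup_{\tau\le s\le t}|\Gamma x(s)|^2\le c\,(\EE|\xi|^2+\|\alpha\|^2)+\int_\tau^tk(s)\,\EE|x(s)|^2ds ,
\]
where $k=c\,(|\p A_i|^2+|\p C_i|^2+\int_G|\p E_i|^2d\nu)$ is integrable. The same bound without its first term holds for differences. So $\Gamma^m$ has squared Lipschitz constant at most $(\int_0^Tk)^m/m!$, and $\Gamma$ has a unique fixed point. Gronwall's inequality gives the estimate. The closed loop is an equation of the same form, since feedback preserves (H).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{iso}]
The inverse map sends $w$ to $\p Kx+w$, where $x$ is the closed-loop state. Both maps are bounded, by Lemma~\ref{est} and the inequality $\|\p Kx\|^2\le\sup_t\EE|x(t)|^2\int_0^T|\p K|^2dt$.
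\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{cost}]
Equation \eqref{lyap} is a linear differential equation with integrable coefficients in the space of symmetric pairs, so it has a unique solution on $[0,T]$. Let $b$, $\sigma$, $\kappa$ be the drift, diffusion and jump integrands in \eqref{one}. Then
\[
d\,\EE x=\EE b\,dt,\qquad d(x-\EE x)=(b-\EE b)\,dt+\sigma\,dW+\int_G\kappa\,\tilde N_p(d\theta,dt).
\]
Apply It\^o's product rule to $(x-\EE x)'P(x-\EE x)+(\EE x)'Q\,\EE x$ and take expectations. The stochastic integrals have mean zero, because $\EE\sup|x|^2<\infty$ and $\sigma,\kappa$ are square integrable. We obtain
\[
\frac d{dt}\ip{\p Px}{x}=\ip{\dot{\p P}x}{x}+2\ip{\p Px}{b}+\ip{P\sigma}{\sigma}+\int_G\ip{P\kappa}{\kappa}\,d\nu .
\]
Integrate over $[\tau,T]$, add $V_i$, and use $\p P(T)=0$ and \eqref{SGR}:
\[
V_i(\alpha;\tau,\xi)=\ip{\p P(\tau)\xi}{\xi}+\int_\tau^T\big\{\ip{\p S_ix}{x}+2\ip{\p G_i'x}{\alpha}+\ip{\p R_i\alpha}{\alpha}\big\}\,dt .
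\]
Substitute $\alpha=\p Kx+w$. The terms quadratic in $x$ cancel by \eqref{lyap}, and \eqref{id} remains.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{brl}]
\emph{Sufficiency:} A solution $\p P$ of \eqref{ric} solves \eqref{lyap} for the gain $\p K=-\p R_i^{-1}\p G_i'$, with $\p L=0$. Then \eqref{id} and Lemma~\ref{iso} give \eqref{coer}, and
\begin{equation}\label{min}
\ip{\p P(\tau)\xi}{\xi}=\min_\alpha V_i(\alpha;\tau,\xi).
\end{equation}
By \eqref{test}, this determines $\p P(\tau)$ for $\tau>0$, and by continuity for $\tau=0$. For $i=1$, the choice $\alpha=0$ shows that $\p P\le0$.

\emph{Necessity:} Extending inputs by zero, we get $V_i(\alpha;\tau,0)\ge\delta\|\alpha\|^2$ for every $\tau$. Let $\lambda(t,\p P)$ be the least eigenvalue of the two components of $\p R_i$, and insert
\[
\p K(t,\p P)=-\big(\p R_i+(\delta-\lambda)^+I\big)^{-1}\p G_i'
\]
into \eqref{lyap}. The resulting differential equation is defined for all symmetric pairs. On bounded sets its right side has a bound and a Lipschitz constant that are integrable in $t$. Let $\p P$ be its maximal backward solution, and let $[\tau,T]$, with $\tau>0$, lie in the interval of existence. Identity \eqref{id} holds there for the gain $\p K(t,\p P(t))$.

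Let $s\in(\tau,T)$ be a Lebesgue point of $\p R_i$, let $e$ be a unit vector, and let $\zeta$ be $1$ or $W(s)/\sqrt s$. With $\xi=0$ and $w=h^{-1/2}\zeta e\,\mathbf 1_{(s,s+h]}$, identity \eqref{id} gives
\[
\int_s^{s+h}\big\{2\ip{\p Lx}{w}+\ip{\p R_iw}{w}\big\}\,dt\ge\delta\int_s^{s+h}\EE|\p Kx+w|^2dt .
\]
Since $\|w\|=1$, Lemma~\ref{est} bounds $\sup_t\EE|x(t)|^2$ uniformly in $h$. As $\p K$ and $\p L$ are square integrable, the terms containing $x$ tend to zero with $h$. Hence $\p R_i(s)\ge\delta I$. It follows that $(\delta-\lambda)^+=0$ a.e., so $\p P$ solves \eqref{ric} on $[\tau,T]$ and \eqref{min} holds.

Finally, let $\EE|\xi|^2=1$. Linearity and Lemma~\ref{est} give $|V_i(\alpha;\tau,\xi)-V_i(\alpha;\tau,0)|\le c(1+\|\alpha\|)$, with $c$ independent of $\tau$. The minimum in \eqref{min} therefore lies between $-c-c^2/(4\delta)$ and $c$. By \eqref{test}, $\p P$ is bounded on its interval of existence, so that interval is $[0,T]$.
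\end{IEEEproof}

\end{document}
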